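# Unbiased risk estimation for Gaussian paths without differentiability, and optimal threshold selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** We characterize the Gaussian noises for which every pointwise drift estimator with bounded risk, however irregular, has an unbiased risk estimate. The condition is a Frostman bound of exponent two, for which Brownian motion and the Ornstein–Uhlenbeck process are critical. For hard thresholding we show that a local time is necessary as well as sufficient. We then prove that minimizing the local time risk estimate over the center and the threshold satisfies an oracle inequality for every square-integrable drift. For bounded thresholds the remainder has optimal order.

## 1 Introduction

Let $X$ be a Gaussian vector in $\mathbb R^n$ with unknown mean and identity covariance. Stein [16] showed that for weakly differentiable, suitably integrable $g$, the statistic $n+\|g(X)\|^2+2\,\mathrm{div}\,g(X)$ is unbiased for the risk of $X+g(X)$. Donoho and Johnstone [8] select a soft threshold by minimizing this statistic, known as SURE.

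Privault and Réveillac [15] extended the method to a path $X_t=u_t+Z_t$, $t\in[0,T]$, where $Z$ is a centered Gaussian process, here of unit variance. For the estimator $X_t+g_t(X_t)$ with differentiable $g_t$, their Proposition 3.1 gives
$$\mathrm{SURE}=T+\int_0^T g_t(X_t)^2dt+2\int_0^T g_t'(X_t)\,dt.\tag{1.1}$$
Their Proposition 5.1 treats one discontinuous rule, hard thresholding around a curve $\alpha$ at level $\lambda$. Under a Berman-type condition it gives
$$\mathrm{SURE}=T+\int_0^T\big((X_t-\alpha_t)^2-2\big)\mathbf 1_{\{|X_t-\alpha_t|\le\lambda\}}dt+2\lambda\bar\ell^\lambda,\tag{1.2}$$
where $\bar\ell^\lambda$ is the local time of $|X-\alpha|$. They propose choosing $(\alpha,\lambda)$ by minimizing SURE. Unbiasedness is lost in this minimization, and [15] gives no bound on the risk of the selected estimator.

We strengthen these results in three ways.

1. *Exact range of (1.1)* (Proposition 3.2). Every Borel rule with bounded risk has an unbiased risk estimate if and only if
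$$\mathrm{Leb}\{t:\mathrm{Var}(Z_t\mid Z_s)\le r^2\}\le Kr^2$$
uniformly in $s$ and $r$. For rules with $\sigma\in[0,1]$ derivatives, the necessary and sufficient exponent is $2-2\sigma$. Formula (1.1) is the endpoint $\sigma=1$.

2. *Exact range of (1.2)* (Proposition 4.1). Hard thresholding has an unbiased risk estimate at almost every level if and only if the local time exists. The estimate is then (1.2).

3. *Risk after minimization* (Propositions 5.1 and 6.2). Suppose that (1.2) is minimized over a $d$-parameter family of centers and thresholds, and let $R^*$ be the smallest risk in the family. For Ornstein–Uhlenbeck noise, and for its fractional analogues of any index $H\in(0,1)$ with bounded spectral density, the selected estimator satisfies
$$\mathbb E_u\|\hat u-u\|^2\le R^*+C\big(\sqrt{DR^*}+D\big)\quad\text{for all }u\in L^2.$$
For bounded parameters $D$ is of order $d$, and no selection rule improves the resulting worst-case regret $\sqrt{dT}$. For the threshold range $[0,\sqrt{2\log T}]$ of [15], $D$ is of order $d\log^3T$.

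It is known in stochastic calculus that $\int g_t'(Z_t)dt$ can make sense for irregular $g$. See [4, 11, 6] for Brownian motion and [5, 17] for fractional processes. The sufficiency half of our first result is of this kind. To our knowledge, the criterion for general Gaussian noise and its statistical converse are new.

For independent coordinates, SURE tuning is studied in [8, 18, 2]. For hard thresholding the closest work is [7], which constructs a biased risk estimate that is consistent at each fixed threshold. We know of no earlier oracle inequality for the minimizer of (1.2).

Section 2 fixes the setting. Sections 3, 4 and 5 contain the three results. Section 6 treats stationary noise, including the lower bound. The appendix proves the estimates on local times.

## 2 Pointwise drift estimation

Let $\mu$ be a finite Borel measure on $[0,T]$ of mass $m>0$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\mu)$. Let $Z$ be a measurable centered Gaussian process with
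$$\mathbb EZ_t^2=1,\qquad \rho(s,t)=\mathbb E[Z_sZ_t],\qquad \Delta(s,t)=1-\rho(s,t)^2 .$$
Under $\mathbb P_u$ we observe $X=u+Z\in L^2(\mu)$, where $u\in L^2(\mu)$ is deterministic.

A noise of variance $\gamma(t,t)>0$ reduces to this case on dividing by $\sqrt{\gamma(t,t)}$ and multiplying the risk measure by $\gamma(t,t)$. The measure $dt/\gamma(t,t)$ used in [15] then becomes Lebesgue measure.

Throughout, $N$ is a standard normal variable, $\phi_v$ is the $\mathcal N(0,v)$ density, $\phi=\phi_1$, and $P_vf=\phi_v*f$. The norm of $L^k(\mathbb P)$ is $\|\cdot\|_k$.

Let $\Gamma$ be the covariance operator of $Z$ on $L^2(\mu)$, with positive eigenvalues $\kappa_n$ and orthonormal eigenfunctions $e_n$. After discarding a $\mu$-null set of times, we have $Z_t=\sum_ne_n(t)\langle e_n,Z\rangle$ in $L^2(\mathbb P)$ for every $t$. Let $\mathcal Y$ be the closed linear span of the variables $\langle e_n,Z\rangle$, and set $c_Y(t)=\mathbb E[YZ_t]$. The Cameron–Martin space is $\mathcal H=\{c_Y:Y\in\mathcal Y\}$, and
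$$\mathbb E_{u+c_Y}[S(X)]=\mathbb E\big[S(u+Z)e^{Y-\mathbb EY^2/2}\big].\tag{2.1}$$

A *rule* is a Borel function $(t,x)\mapsto g_t(x)$. When it is finite, the risk of the estimator $X_t+g_t(X_t)$ is
$$R_u(g)=\mathbb E_u\|X+g(X)-u\|^2=m+\mathbb E_u\|g(X)\|^2+2\int\mathbb E[Ng_t(u_t+N)]\,\mu(dt).\tag{2.2}$$

**Definition 2.1.** A Borel function $S:L^2(\mu)\to\mathbb R$ is an *unbiased risk estimate* for $g$ on a set $\mathcal U$ of drifts if $\mathbb E_u|S(X)|<\infty$ and $\mathbb E_uS(X)=R_u(g)$ for all $u\in\mathcal U$.

Fix $\chi\in C_c^\infty(-1,1)$ whose integer translates $\chi_j$ sum to one. For $0\le\sigma\le1$ put
$$[f]_\sigma=\sup_{j\in\mathbb Z}\|\chi_jf\|_{W^{\sigma,2}(\mathbb R)}.$$
Let $\mathcal G_\sigma$ be the Banach space of rules with $\int[g_t]_\sigma^2\,\mu(dt)<\infty$.

We have $[f]_0^2\asymp\sup_a\mathbb Ef(a+N)^2$, and by lower semicontinuity the supremum may be taken over rational $a$. Testing on drifts with finitely many rational values shows that **$\mathcal G_0$ is exactly the set of rules with $\sup_uR_u(g)<\infty$.**

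## 3 Stein's unbiased risk estimate without derivatives

We first compute the Fourier transform that any unbiased risk estimate must have.

**Lemma 3.1.** *Let $S$ be an unbiased risk estimate for $g\in\mathcal G_0$ on $u+\mathcal H$, and put $A(X)=(S(X)-m-\|g(X)\|^2)/2$. For $Y\in\mathcal Y$ and $c=c_Y$,*
$$\mathbb E[A(u+Z)e^{iY}]=\int e^{-(\mathbb EY^2-c_t^2)/2}\,\mathbb E\big[g_t(u_t+N)(N-ic_t)e^{ic_tN}\big]\mu(dt).\tag{3.1}$$
*In particular, $S$ is $\mathbb P_u$-a.s. unique.*

*Proof.* For real $z$, apply (2.1) and (2.2) at the drift $u+zc$ and shift the variable $N$. This gives
$$\mathbb E\big[A(u+Z)e^{zY-z^2\mathbb EY^2/2}\big]=\int\mathbb E\big[g_t(u_t+N)(N-zc_t)e^{zc_tN-z^2c_t^2/2}\big]\mu(dt).$$
The left side converges absolutely for all real $z$, so it extends to an entire function. The right side is entire by the Cauchy–Schwarz inequality, since $c$ is bounded. Take $z=i$. Uniqueness follows because a finite signed measure on $L^2(\mu)$ is determined by its Fourier transform. $\square$

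Let $\mathsf h_n$ be the orthonormal Hermite polynomials, and set
$$|f|_{\sigma,a}^2=\sum_{n\ge0}(1+n)^\sigma\big(\mathbb E[f(a+N)\mathsf h_n(N)]\big)^2,\qquad |g|_{\sigma,u}^2=\int|g_t|_{\sigma,u_t}^2\,\mu(dt).$$

**Proposition 3.2.** *For $0\le\sigma\le1$ the following are equivalent.*

*(i) There is $K$ such that $\mu\{t:\Delta(s,t)\le r^2\}\le Kr^{2-2\sigma}$ for all $s$ and all $r>0$.*

*(ii) Every $g\in\mathcal G_\sigma$ has an unbiased risk estimate on $L^2(\mu)$.*

*(iii) Every $g\in\mathcal G_\sigma$ has an unbiased risk estimate on $\mathcal H$.*

*Under (i) the estimate is $m+\|g(X)\|^2+2A(g)$. Here $A(g)$ is an almost sure limit of $\int(g^n_t)'(X_t)\mu(dt)$ along smooth approximations $g^n$ that do not depend on $u$, and*
$$\mathbb E_uA(g)^2\le4K|g|_{\sigma,u}^2.\tag{3.2}$$

*Proof.* Clearly (ii) implies (iii).

*(i) implies (ii).* For $n\ge1$ we have $|\rho|^n\le e^{-n\Delta/2}$, so
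$$\int|\rho(s,t)|^n\mu(dt)\le\int_0^\infty e^{-x}\mu\{t:\Delta(s,t)\le2x/n\}\,dx\le2Kn^{\sigma-1}.$$
Since also $m\le K$, it follows that $\int|\rho(s,t)|^{n-1}\mu(dt)\le4Kn^{\sigma-1}$ for all $n\ge1$.

Suppose first that $g=P_\varepsilon f$ with $f\in L^2(\mu\otimes dx)$. Then $A(g)=\int g_t'(X_t)\mu(dt)$ is a continuous function of $X\in L^2(\mu)$. Expand $g_t(u_t+\cdot)=\sum_na_n(t)\mathsf h_n$. Recall that $\mathsf h_n'=\sqrt n\,\mathsf h_{n-1}$ and $\mathbb E[\mathsf h_n(Z_s)\mathsf h_l(Z_t)]=\mathbf 1_{n=l}\,\rho(s,t)^n$. Using $2|a_n(s)a_n(t)|\le a_n(s)^2+a_n(t)^2$, we obtain
$$\mathbb E_uA(g)^2=\sum_{n\ge1}n\iint\rho(s,t)^{n-1}a_n(s)a_n(t)\,\mu(ds)\mu(dt)\le4K\sum_{n\ge1}n^\sigma\|a_n\|^2 .$$
This proves (3.2) for such $g$. Gaussian integration by parts also gives $\mathbb E_uA(g)=\mathbb E_u\langle Z,g(X)\rangle$.

To approximate a general rule we use
$$|f|_{\sigma,a}\le C\|f\|_{W^{\sigma,2}},\qquad|\chi_jf|_{\sigma,a}\le Ce^{-|a-j|}[f]_\sigma.\tag{3.3}$$
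Indeed, $|f|_{0,a}^2=\mathbb Ef^2(a+N)$ and $|f|_{1,a}^2=\mathbb E(f^2+f'^2)(a+N)$. The first bound follows by interpolating the identity map between $\sigma=0$ and $\sigma=1$. The second follows by interpolating multiplication by a smooth cutoff that equals one on $[j-1,j+1]$ and is supported in $[j-2,j+2]$.

Given $g\in\mathcal G_\sigma$, choose integers $J_n\ge n$ such that $\int_B[g_t]_\sigma^2\mu(dt)\le4^{-n}$ whenever $\mu(B)\le1/J_n$. Set
$$f^n=\sum_{|j|\le2J_n}\chi_jg,\qquad g^n=P_{\varepsilon_n}f^n,$$
where $\varepsilon_n$ is so small that $\|g^n-f^n\|_{L^2(\mu;W^{\sigma,2})}\le2^{-n}$. These choices do not involve $u$.

For any $u\in L^2(\mu)$, (3.3) gives
$$|g_t-f_t^n|_{\sigma,u_t}\le C[g_t]_\sigma\big(\mathbf 1_{\{|u_t|>J_n\}}+e^{-J_n}\big).$$
Moreover $\mu(|u|>J_n)\le\|u\|^2/J_n^2\le1/J_n$ for large $n$. Hence $|g-g^n|_{\sigma,u}=O(2^{-n})$.

By (3.2) applied to $g^{n+1}-g^n$, the sequence $A(g^n)$ converges $\mathbb P_u$-a.s. and in $L^2(\mathbb P_u)$, for every $u$. Define $A(g)$ as the limit where it exists, and as $0$ elsewhere. Both (3.2) and the identity $\mathbb E_uA(g)=\mathbb E_u\langle Z,g(X)\rangle$ pass to the limit. Now (2.2) gives (ii).

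*(iii) implies (i).* Let $\Phi_Y(g)$ be the right side of (3.1) at $u=0$. Each $\Phi_Y$ is a bounded linear map from $\mathcal G_\sigma$ to $\mathbb C$. By (iii) and Lemma 3.1,
$$\sup_{Y\in\mathcal Y}|\Phi_Y(g)|\le\mathbb E|A(Z)|<\infty$$
for each $g$. The Banach–Steinhaus theorem gives $|\Phi_Y(g)|\le C\|g\|_{\mathcal G_\sigma}$ for all $Y$ and $g$. This bound extends to complex-valued $g$.

Fix $s$ and $0<r\le1/2$. Take
$$Y=Z_s/r,\qquad c_t=\rho(s,t)/r,\qquad B=\{t:\Delta(s,t)\le r^2\},$$
and test on $g_t(x)=\mathbf 1_B(t)\,\mathrm{sign}(c_t)e^{-ic_tx}$. Then $\|g\|_{\mathcal G_\sigma}\le Cr^{-\sigma}\mu(B)^{1/2}$, whereas
$$|\Phi_Y(g)|=\int_B|c_t|e^{-\Delta(s,t)/(2r^2)}\mu(dt)\ge\frac{\mu(B)}{2r}.$$
Thus $\mu(B)\le Cr^{2-2\sigma}$. For $r>1/2$ use $\mu(B)\le m$. $\square$

For example, let $\mu$ be Lebesgue measure and $\Delta(s,t)\asymp|t-s|^{2H}$. Then (i) holds exactly when $\sigma\ge1-1/(2H)$. So all rules with bounded risk have unbiased risk estimates exactly when $H\le1/2$. The Ornstein–Uhlenbeck process has $H=1/2$. Normalized Brownian motion has $\Delta(s,t)=|t-s|/(s\vee t)$ and also satisfies (i) with $\sigma=0$. If $\mu$ has an atom, (i) fails for every $\sigma<1$.

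## 4 Hard threshold

Let $\theta=(\alpha,\lambda)$ be a pair of Borel functions, with $\lambda\ge0$ bounded. Consider
$$\hat u^\theta_t=X_t+g_t(X_t),\qquad g_t(x)=-(x-\alpha_t)\mathbf 1_{\{|x-\alpha_t|\le\lambda_t\}}.$$
Given $u$, write
$$b_t=u_t-\alpha_t,\qquad p_t=-b_t-\lambda_t,\qquad q_t=-b_t+\lambda_t.$$
The distributional derivative of $g_t$ is $-\mathbf 1_{\{|x-\alpha_t|\le\lambda_t\}}+\lambda_t(\delta_{\alpha_t-\lambda_t}+\delta_{\alpha_t+\lambda_t})$. By (2.2), the statistic
$$\mathrm{SURE}(\theta)=m+\int\big((X_t-\alpha_t)^2-2\big)\mathbf 1_{\{|X_t-\alpha_t|\le\lambda_t\}}\mu(dt)+2\ell(\theta)\tag{4.1}$$
is therefore unbiased at $u$ exactly when the statistic $\ell(\theta)$ satisfies
$$\mathbb E_u\ell(\theta)=\int\lambda_t\big(\phi(p_t)+\phi(q_t)\big)\mu(dt).\tag{4.2}$$

Assume for a moment the Berman-type condition
$$\iint\Delta(s,t)^{-1/2}\mu(ds)\mu(dt)<\infty.\tag{4.3}$$
By Lemma 7.1, the weighted local time
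$$\ell(\theta)=\lim_n\int\lambda_t\sum_\pm\phi_{\varepsilon_n}(X_t-\alpha_t\pm\lambda_t)\,\mu(dt)\tag{4.4}$$
then exists and satisfies (4.2) for every $u\in L^2(\mu)$. For constant $\lambda$ this recovers (1.2).

The next result does not assume (4.3). Its proof combines uniqueness of Laplace transforms with the Palm measure approach to local times of Geman and Horowitz; see [12].

**Proposition 4.1.** *Fix $\alpha$ and $u\in L^2(\mu)$. The following are equivalent.*

*(a) For almost every constant $\lambda>0$, the estimator $\hat u^{(\alpha,\lambda)}$ has an unbiased risk estimate on $u+\mathcal H$.*

*(b) The image of $\mu$ under $t\mapsto|X_t-\alpha_t|$ has $\mathbb P_u$-a.s. a Lebesgue density $\lambda\mapsto\bar\ell^\lambda$.*

*In that case, for almost every $\lambda$ the estimate is (4.1) with $\ell=\lambda\bar\ell^\lambda$.*

*Proof.* Define a finite measure $Q$ on $L^2(\mu)\times(0,\infty)$ by
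$$\int f\,dQ=\mathbb E_u\int f(X,|X_t-\alpha_t|)\,\mu(dt).$$
Disintegrating over $X$ shows that (b) is equivalent to $Q\ll\mathbb P_u\otimes d\lambda$, and the density is then $\bar\ell^\lambda$. Conditioning on $Z_t$ instead gives $Q=Q_\lambda\,d\lambda$, where
$$Q_\lambda=\int\sum_{a\in\{p_t,q_t\}}\phi(a)\,\mathbb P_u(\,\cdot\mid Z_t=a)\,\mu(dt).$$
So (b) holds if and only if $Q_\lambda\ll\mathbb P_u$ for almost every $\lambda$, and then $Q_\lambda=\bar\ell^\lambda\mathbb P_u$ for almost every $\lambda$.

For $Y=\langle h,X-u\rangle$ with $h\in L^2(\mu)$, and $c=c_Y$, Gaussian conditioning gives
$$\int e^{Y-\mathbb EY^2/2}dQ_\lambda=\int\big(\phi(p_t-c_t)+\phi(q_t-c_t)\big)\mu(dt).\tag{4.5}$$

Suppose that $\ell$ satisfies (4.2) on $u+\mathcal H$. By (2.1) and (4.5), the measures $\ell\,\mathbb P_u$ and $\lambda Q_\lambda$ have the same Laplace transform, which converges absolutely everywhere. They are therefore equal. Thus (a) implies (b).

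Conversely, suppose that $Q_\lambda=\bar\ell^\lambda\mathbb P_u$. Any $Y\in\mathcal Y$ is a limit, almost surely and in $L^2$, of variables $Y_n=\langle h_n,Z\rangle$. By (4.5) applied to $2Y_n$, the sequence $e^{Y_n}$ is bounded in $L^2(Q_\lambda)$. Hence (4.5) holds for $Y$, which means that $\lambda\bar\ell^\lambda$ satisfies (4.2) on $u+\mathcal H$. Uniqueness follows from Lemma 3.1. $\square$

This also covers smooth noise. Let $\mu$ be Lebesgue measure, let $u-\alpha$ be $C^1$, and let $Z$ have $C^1$ paths with $\mathrm{Var}\,Z_t'>0$. Then (4.3) fails. However, $(X-\alpha)'\ne0$ almost everywhere, so (b) holds with
$$\bar\ell^\lambda=\sum_{t:\,|X_t-\alpha_t|=\lambda}|(X-\alpha)'_t|^{-1}.$$

## 5 Minimization of the risk estimate

Assume that there are $\kappa\ge\|\Gamma\|_{\rm op}$, $c_0>0$ and $0<\beta<2/3$ such that
$$\mathbb E\big(Z_t-\langle h,Z\rangle\big)^2+s\kappa\|h\|^2\ge c_0s^\beta\quad\text{for all }t,\ h\in L^2(\mu),\ 0<s\le1.\tag{5.1}$$
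This limits how well $Z_t$ can be recovered from an observation of $Z$ in white noise. It is verified for stationary processes in Section 6. By Lemma 7.2 it implies (4.3), so SURE is defined by (4.1) and (4.4). In this section $C$ depends only on $c_0$ and $\beta$.

Let $\Lambda,M,d\ge1$. Let $\Theta$ be a countable set of pairs $\theta=(\alpha,\lambda)$ with $0\le\lambda\le\Lambda$, equipped with the distance $\sup_t(|\alpha_t-\tilde\alpha_t|+|\lambda_t-\tilde\lambda_t|)$. Assume that $\Theta$ contains an $\varepsilon$-net of at most $(M/\varepsilon)^d$ points for each $0<\varepsilon\le1$. Let $\hat\theta$ be any measurable choice with
$$\mathrm{SURE}(\hat\theta)\le\inf_\Theta\mathrm{SURE}+\kappa.$$
Put
$$L(\theta)=\|\hat u^\theta-u\|^2,\quad R(\theta)=\mathbb E_uL(\theta),\quad R^*=\inf_\Theta R,\quad D=\kappa d\Lambda^4(\Lambda^2+\log M).$$
The function $R$ is Lipschitz by (5.8) below. Replacing a continuous family by a countable dense subset therefore leaves $R^*$ unchanged.

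**Proposition 5.1.** *For every $u\in L^2(\mu)$ there is a random variable $V$ with $\mathbb E_uV^2\le CD$ such that almost surely*
$$\sqrt{L(\hat\theta)}\le\inf_\Theta\sqrt L+7V,\qquad\sqrt{R(\hat\theta)}\le\sqrt{R^*}+3V.\tag{5.2}$$
*Consequently,*
$$\mathbb E_uL(\hat\theta)-R^*\le\mathbb E_u\Big[L(\hat\theta)-\inf_\Theta L\Big]\le C\big(\sqrt{DR^*}+D\big).\tag{5.3}$$

*Proof.* Fix $\eta\in(0,1/2]$ with $\beta(3/2+\eta)<1$. We suppress $t$ and write $J=[p,q]$. Identifying functions with densities, define the measures
$$F^L=z^2+(b^2-z^2)\mathbf 1_J(z),$$
$$F^S=2-z^2+\big((z+b)^2-2\big)\mathbf 1_J(z)+2\lambda(\delta_p+\delta_q).$$
On $J$ we have $|b^2-z^2|\le\Lambda(\Lambda+2|z|)$, so both are admissible in the sense of the appendix. In its notation,
$$I(F^L)=L(\theta),\qquad I(F^S)=\mathrm{SURE}(\theta)-(\|Z\|^2-m).$$
Both have mean $R(\theta)$. Let $\xi^L_\theta$ and $\xi^S_\theta$ be the centered variables, and let $\xi_\theta$ stand for either one. Below, $0<v\le2$ and $k\ge2$.

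*Step 1: fluctuations are controlled by the risk.* Let $G=F^L+\Lambda^2(\delta_p+\delta_q)\ge0$. We claim that
$$|(P_vF)'|^2\le C\Lambda^2v^{-3/2}P_vG\quad\text{for }F\in\{F^L,F^S,G\}.\tag{5.4}$$
The derivative of $F$ has three kinds of terms.

Its absolutely continuous part has square at most $4F^L$. By Jensen's inequality, the square of its contribution is at most $4P_vG$.

An atom of $F$ at $a\in\{p,q\}$ has weight at most $2\Lambda^2$. Since $(\phi_v')^2\le Cv^{-3/2}\phi_v$, the square of its contribution is at most $C\Lambda^4v^{-3/2}\phi_v(z-a)\le C\Lambda^2v^{-3/2}P_vG(z)$.

A jump of the density at $a\in\{p,q\}$ contributes $w\phi_v(z-a)$, where $|w|\le2\Lambda(\Lambda+|b|)$. If $|b|\le4\Lambda$, the square is at most $C\Lambda^4v^{-1/2}\phi_v(z-a)$, which suffices. If $|b|>4\Lambda$, then $w^2\le C\Lambda^2b^2$ and $F^L\ge b^2/4$ on $[a-1,a+1]$. Moreover,
$$P_v\mathbf 1_{[a-1,a+1]}(z)\ge\phi_v(z-a)\int_{|y|\le\sqrt{v/2}}e^{(z-a)y/v-y^2/(2v)}dy\ge\sqrt v\,\phi_v(z-a)\ge v\,\phi_v(z-a)^2.$$
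So the square is at most $C\Lambda^2v^{-1}P_vG(z)$. This proves (5.4).

Since $\int_x^\infty z^2\phi(z)dz\ge\phi(x\vee1)$, we have
$$\mathbb EF^L(N)\ge\phi(q\vee1)+\phi((-p)\vee1).$$
Now $\phi(x)\le\sqrt e\,\phi(x\vee1)$ and $\min(q,-p)\le\Lambda$. Therefore
$$\mathbb EI(G)\le C\Lambda^2R(\theta),\qquad R^*\ge m\phi(\Lambda).\tag{5.5}$$
Lemma 7.2 gives
$$\|\xi_\theta\|_k\le C\Lambda^2\big(\sqrt{k\kappa R(\theta)}+k\kappa\big).\tag{5.6}$$

*Step 2: increments.* Let $\theta$ and $\tilde\theta$ be at distance at most $\varepsilon\le1$. Let $F,\tilde F$ be the corresponding measures, both of type $L$ or both of type $S$, and let $f,\tilde f$ be their densities. The set $J\triangle\tilde J$ has length at most $2\varepsilon$, and the definitions give
$$|f-\tilde f|(z)\le C\Lambda(\Lambda+|z|)\big(\varepsilon+\mathbf 1_{J\triangle\tilde J}(z)\big).\tag{5.7}$$
In particular,
$$|R(\theta)-R(\tilde\theta)|\le C\Lambda^2m\varepsilon.\tag{5.8}$$

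Use the formula $(P_vf)'(z)=v^{-1/2}\mathbb E[Nf(z+\sqrt vN)]$. By (5.7) and the Cauchy–Schwarz inequality,
$$|(P_v(f-\tilde f))'(z)|^2\le C\Lambda^2v^{-1}\min(1,\varepsilon/\sqrt v)\,(\Lambda^2+z^2).$$
For the atoms we rescale the inequality
$$(\phi'(x)-\phi'(y))^2\le C\min(1,|x-y|)\big(\phi(x)+\phi(y)\big).$$
It follows from the mean value theorem when $|x-y|\le1$, and from $\phi'^2\le C\phi$ otherwise. The change of at most $2\varepsilon$ in the weights is handled by $(\phi_v')^2\le Cv^{-3/2}\phi_v$.

Put $\bar G=\Lambda^2+z^2+\delta_p+\delta_q+\delta_{\tilde p}+\delta_{\tilde q}$. Since $\min(1,\varepsilon/\sqrt v)\le\varepsilon^{2\eta}v^{-\eta}$, we have shown that
$$|(P_v(F-\tilde F))'|^2\le C\Lambda^2\varepsilon^{2\eta}v^{-3/2-\eta}P_v\bar G.$$
Also $|(P_v\bar G)'|^2\le Cv^{-3/2}P_v\bar G$ and $\mathbb EI(\bar G)\le C\Lambda^2m$. Lemma 7.2 gives
$$\|\xi_\theta-\xi_{\tilde\theta}\|_k\le C\Lambda^2\varepsilon^\eta\big(\sqrt{k\kappa m}+k\kappa\big).\tag{5.9}$$

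*Step 3: chaining.* Let $\pi_j\theta$ be a nearest point in the $2^{-j}$-net. Put $k_j=d(j+\log M)$ and $j_0=\lceil\Lambda^2/\eta\rceil$. Then $\Lambda^4\kappa k_{j_0}\le CD$. By (5.5),
$$2^{-2\eta j_0}m+\Lambda^22^{-j_0}m\le CR^*.\tag{5.10}$$

There are at most $e^{3k_j}$ pairs $(\pi_j\theta,\pi_{j+1}\theta)$. The $L^2$ norm of the maximum of that many variables is at most $e^3$ times their largest $L^{k_j}$ norm. Moreover $\xi_{\pi_j\theta}\to\xi_\theta$ in $L^2$, and $\Theta$ is countable. Hence (5.9) and (5.10) give
$$\Big\|\sup_\theta|\xi_\theta-\xi_{\pi_{j_0}\theta}|\Big\|_2\le C\Lambda^2\sum_{j\ge j_0}2^{-\eta j}\big(\sqrt{k_j\kappa m}+k_j\kappa\big)\le C\big(\sqrt{DR^*}+D\big).$$
In the same way, (5.6) with $k=k_{j_0}$ gives
$$\Big\|\max_{\theta\in\pi_{j_0}\Theta}\frac{|\xi_\theta|}{\sqrt{R(\theta)}+\sqrt D}\Big\|_2\le C\sqrt D.$$
By (5.8) and (5.10), $R(\pi_{j_0}\theta)\le CR(\theta)$. It follows that
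$$V=\sqrt D+\sup_\theta\frac{|\xi^L_\theta|+|\xi^S_\theta|}{\sqrt{R(\theta)}+\sqrt D}$$
satisfies $\mathbb EV^2\le CD$.

*Step 4: comparison.* We have $|\xi_\theta|\le V\sqrt{R(\theta)}+V^2$ for all $\theta$, and $\kappa\le V^2$. Fix $\theta$, and put $x=\sqrt{R(\hat\theta)}$ and $y=\sqrt{R(\theta)}$. The term $\|Z\|^2-m$ does not depend on $\theta$, so the definition of $\hat\theta$ gives
$$x^2-Vx-V^2\le y^2+Vy+2V^2.$$
Hence $x\le y+3V$. The bound on $\xi^L$ gives $|\sqrt L-\sqrt R|\le2V$ on $\Theta$, and (5.2) follows. Squaring and using $\mathbb E\inf L\le R^*$ gives (5.3). $\square$

## 6 Examples with stationary noise

Let $\mu$ be Lebesgue measure and $\rho(s,t)=\int e^{i(t-s)\omega}f(\omega)d\omega$. Assume that for some $0<H<1$ and $c,\omega_0>0$,
$$f(\omega)\ge c|\omega|^{-1-2H}\quad\text{for }|\omega|\ge\omega_0.\tag{6.1}$$
The Ornstein–Uhlenbeck noise used in [15] satisfies this with $H=1/2$. Constants in this section depend only on $f$.

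**Proposition 6.1.** *Under (6.1), condition (5.1) holds with $\kappa=\max(1,\|\Gamma\|_{\rm op})$, $\beta=2H/(1+2H)<2/3$, and $c_0$ independent of $T$.*

*Proof.* Let $\hat h(\omega)=\int_0^Te^{it\omega}h(t)dt$. By Plancherel's identity, the left side of (5.1) equals
$$\int\Big(|e^{it\omega}-\hat h|^2f+\frac{s\kappa}{2\pi}|\hat h|^2\Big)d\omega\ge\frac12\int\min\Big(f,\frac s{2\pi}\Big)d\omega.$$
Put $w=\omega_0s^{-1/(1+2H)}$. On $[w,2w]$ the last integrand is at least a constant times $s$, and $sw=\omega_0s^\beta$. $\square$

If $f$ is bounded, then $\|\Gamma\|_{\rm op}\le2\pi\sup f$, so $\kappa$ is bounded in $T$. In general $\|\Gamma\|_{\rm op}\le2\int_0^T|\rho(0,t)|dt=o(T)$, so Proposition 5.1 is also informative for long memory noise. For the rest of this section, $f$ is bounded.

### Optimality of the remainder

Let $1\le d\le T$, and split $[0,T]$ into $d$ equal intervals $I_j$. Let $\Theta_d$ consist of the pairs with $\alpha=0$ and with $\lambda$ equal to a rational number in $[0,1]$ on each $I_j$.

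**Proposition 6.2.** *With the infimum taken over all measurable $\Theta_d$-valued selections $\tilde\theta(X)$,*
$$c\sqrt{dT}\le\inf_{\tilde\theta}\sup_{u\in L^2}\big(\mathbb E_uL(\tilde\theta)-R^*\big)\le\sup_{u\in L^2}\big(\mathbb E_uL(\hat\theta)-R^*\big)\le C\sqrt{dT}.$$

*Proof.* The upper bound is (5.3), because $D\le Cd$ and the choice $\lambda=0$ gives $R^*\le T$.

For the lower bound, average over a drift $U$ that is an independent copy of $Z$. The squared error at time $t$ is $Z_t^2$ or $U_t^2$, according to an event determined by $X=U+Z$. The pairs $(X,Z)$ and $(X,U)$ have the same law. Hence every selection has average risk exactly $T$.

At a point where the drift equals $a$, the risk of threshold $1$ exceeds that of threshold $0$ by
$$\psi(a)=\int_{-1}^1(2ax-x^2)\phi(x-a)\,dx.$$
This function is even and Lipschitz, and $\psi(0)<0$. The same symmetry gives $\mathbb E\psi(N)=0$. Put $W_j=\int_{I_j}\psi(U_t)dt$. At the drift $U$ we have $R^*\le T+\sum_j\min(0,W_j)$. The average regret of every selection is therefore at least $\frac12\sum_j\mathbb E|W_j|$.

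Some Hermite coefficient $\psi_n$ of even order $n\ge2$ is nonzero. Since $\rho$ is continuous and $T/d\ge1$,
$$\mathbb EW_j^2\ge\psi_n^2\iint_{I_j^2}\rho(s,t)^n\,ds\,dt\ge cT/d.$$
The variable $W_j$ is a $C\sqrt{T/d}$-Lipschitz function of $U\in L^2$, and $\|\Gamma\|_{\rm op}\le C$. Gaussian concentration gives $\mathbb EW_j^4\le C(T/d)^2$. By Hölder's inequality,
$$\mathbb E|W_j|\ge(\mathbb EW_j^2)^{3/2}(\mathbb EW_j^4)^{-1/2}\ge c\sqrt{T/d}.$$
Summing over $j$ completes the proof. $\square$

We do not claim that the power of $\Lambda$ in $D$ is optimal.

### Level identification

Let $T\ge2$, and minimize SURE over rational constants $|\alpha|\le T$ and $0\le\lambda\le\Lambda=\sqrt{2\log T}$. Then $D\le C\log^3T$. Suppose that $u\in L^2$ equals $\alpha_0\in[-T,T]$ outside a set of measure $s\le T/2$, and is arbitrary on that set.

For the pair $(\alpha_0,\Lambda)$, the pointwise risk is at most $2+2\Lambda^2$ on the set and at most $C\Lambda/T$ off it. So $R^*\le C(1+s)\log T$. On the other hand, every pair satisfies
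$$R(\alpha,\lambda)\ge\tfrac T2\,\mathbb E\min\big(N^2,(\alpha-\alpha_0)^2\big).$$
Proposition 5.1 now gives
$$\mathbb E_uL(\hat\theta)+T\,\mathbb E_u\min\big(1,(\hat\alpha-\alpha_0)^2\big)\le C\big(s\log T+\log^3T\big).$$
This gives rates for both de-noising and identification in the level detection problem simulated in [15].

## 7 Appendix

### Local time along a curve

The following is Berman's Fourier argument [3], made uniform in the curve.

**Lemma 7.1.** *Under (4.3) there is a sequence $\varepsilon_n\downarrow0$ with the following property. For all Borel $a$ and bounded Borel $w$, the integrals $\int w_t\phi_{\varepsilon_n}(Z_t-a_t)\mu(dt)$ converge almost surely and in $L^2$. The limit has mean $\int w_t\phi(a_t)\mu(dt)$.*

*Proof.* By Fourier inversion, the squared $L^2$ distance between the integrals at $\varepsilon$ and at $\varepsilon'<\varepsilon$ is at most
$$\frac{\|w\|_\infty^2}{4\pi^2}\iint\int_{\mathbb R^2}\big(1-e^{-\varepsilon x^2/2}\big)e^{-(x^2+2\rho(s,t)xy+y^2)/2}\,dx\,dy\,\mu(ds)\mu(dt).$$
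The Gaussian factor integrates to $2\pi\Delta(s,t)^{-1/2}$. By dominated convergence the multiple integral tends to zero with $\varepsilon$. Choose $\varepsilon_n$ so that it is at most $4^{-n}$. The means $\int w_t\phi_{1+\varepsilon_n}(a_t)\mu(dt)$ converge to the stated value. $\square$

### A Bernstein inequality for local and occupation times

Call a family of signed measures
$$F_t(dz)=f_t(z)dz+\sum_{j=1}^lw_j(t)\delta_{a_j(t)}(dz)$$
*admissible* if all its data are Borel, and $w_j$ and $f_t(z)/(1+z^2)$ are bounded. Put
$$I_\varepsilon(F)=\int P_\varepsilon F_t(Z_t)\,\mu(dt).$$
Under (4.3), the limit $I(F)=\lim_nI_{\varepsilon_n}(F)$ exists almost surely and in $L^2$. For the atoms this is Lemma 7.1. For the density, Lebesgue differentiation and dominated convergence give the limit $\int f_t(Z_t)\mu(dt)$.

We use the Clark–Ocone formula [14]. We also use the Burkholder–Davis–Gundy inequality in the form $\|\mathcal M_\infty\|_k\le C\sqrt k\,\|\langle\mathcal M\rangle_\infty\|_{k/2}^{1/2}$, valid for $k\ge2$ and continuous martingales starting at zero [1].

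Clark representations of Gaussian local times appear in [9], and Malliavin concentration bounds for smooth time integrals appear in [13]. Here the path is revealed from its large eigenvalues down to its small ones, in the spirit of stochastic localization [10].

**Lemma 7.2.** *Assume (5.1). Then (4.3) holds. Let $\nu\ge3/2$ satisfy $\beta\nu<1$. Let $F$ and $G\ge0$ be admissible, and suppose that for all $t$ and all $0<v\le2$,*
$$|(P_vF_t)'|^2\le K_1^2v^{-\nu}P_vG_t,\qquad|(P_vG_t)'|^2\le K_2^2v^{-\nu}P_vG_t.$$
*Then for $k\ge2$, with $C$ depending only on $c_0$, $\beta$ and $\nu$,*
$$\|I(F)-\mathbb EI(F)\|_k\le CK_1\Big(\sqrt{k\kappa\,\mathbb EI(G)}+K_2k\kappa\Big).\tag{7.1}$$

*Proof.* We first prove (7.1) for $I_\varepsilon$, with $0<\varepsilon\le1$. Let $B^n$ be independent Brownian motions on $[0,\kappa]$, with filtration $(\mathcal F_\tau)$. Set
$$Z^\tau=\sum_ne_n\int_0^\tau\mathbf 1_{\{r>\kappa-\kappa_n\}}dB^n_r.$$
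Then $Z^\kappa$ has the law of $Z$, and we identify the two. The remainder $Z_t-Z_t^\tau$ is independent of $\mathcal F_\tau$ and has variance
$$v_\tau(t)=\sum_n\min(\kappa_n,\kappa-\tau)\,e_n(t)^2\le1.$$
This is the left side of (5.1) for $s=1-\tau/\kappa$ and the finite sum $h=\sum_{\kappa_n>s\kappa}e_n(t)e_n$. Thus
$$v_\tau(t)\ge c_0(1-\tau/\kappa)^\beta.$$

The functions $P_\varepsilon F_t$ are smooth. They and their first derivatives grow at most quadratically, uniformly in $t$. The Clark–Ocone formula therefore applies and gives
$$I_\varepsilon(F)-\mathbb EI_\varepsilon(F)=\sum_n\int_{\kappa-\kappa_n}^\kappa\langle e_n,\zeta^\tau\rangle\,dB^n_\tau,\qquad\zeta^\tau_t=(P_{v_\tau(t)+\varepsilon}F_t)'(Z^\tau_t).$$
By Bessel's inequality, the quadratic variation is at most
$$\int_0^\kappa\|\zeta^\tau\|^2d\tau\le CK_1^2\int_0^\kappa(1-\tau/\kappa)^{-\beta\nu}\int P_{v_\tau(t)+\varepsilon}G_t(Z^\tau_t)\,\mu(dt)\,d\tau.$$
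The inner integral equals $\mathbb E[I_\varepsilon(G)\mid\mathcal F_\tau]$. Put $x=\|I_\varepsilon(G)\|_k$, which is finite. Since $\beta\nu<1$, the inequalities of Burkholder–Davis–Gundy, Minkowski and Jensen give
$$\|I_\varepsilon(F)-\mathbb EI_\varepsilon(F)\|_k\le CK_1\sqrt{k\kappa x}.$$
The same argument applied to $G$ gives $x\le\mathbb EI_\varepsilon(G)+CK_2\sqrt{k\kappa x}$, so
$$\sqrt x\le\sqrt{\mathbb EI_\varepsilon(G)}+CK_2\sqrt{k\kappa}.$$
This proves (7.1) for $I_\varepsilon$.

Since $(\phi_v')^2\le Cv^{-3/2}\phi_v$, we may take $F=G=\delta_0$. We find that
$$\mathbb EI_\varepsilon(\delta_0)^2=\frac1{2\pi}\iint\big((1+\varepsilon)^2-\rho(s,t)^2\big)^{-1/2}\mu(ds)\mu(dt)$$
is bounded as $\varepsilon\downarrow0$. Monotone convergence gives (4.3). Hence $I(F)$ and $I(G)$ exist, and Fatou's lemma along $\varepsilon_n$ gives (7.1). $\square$

## References

[1] M. T. Barlow and M. Yor. Semi-martingale inequalities via the Garsia–Rodemich–Rumsey lemma, and applications to local times. *J. Funct. Anal.* 49, 1982.

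[2] P. C. Bellec and C.-H. Zhang. Second order Stein: SURE for SURE and other applications in high-dimensional inference. arXiv:1811.04121.

[3] S. M. Berman. Local times and sample function properties of stationary Gaussian processes. *Trans. Amer. Math. Soc.* 137, 1969.

[4] N. Bouleau and M. Yor. Sur la variation quadratique des temps locaux de certaines semimartingales. *C. R. Acad. Sci. Paris* 292, 1981.

[5] R. Catellier and M. Gubinelli. Averaging along irregular curves and regularisation of ODEs. *Stochastic Process. Appl.* 126, 2016.

[6] A. M. Davie. Uniqueness of solutions of stochastic differential equations. *Int. Math. Res. Not.*, 2007.

[7] C.-A. Deledalle, G. Peyré and J. Fadili. Stein COnsistent Risk Estimator (SCORE) for hard thresholding. arXiv:1301.5874.

[8] D. L. Donoho and I. M. Johnstone. Adapting to unknown smoothness via wavelet shrinkage. *J. Amer. Statist. Assoc.* 90, 1995.

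[9] A. Dorogovtsev, O. Izyumtseva, G. Riabov and N. Salhi. Clark formula for local time for one class of Gaussian processes. arXiv:1608.01145.

[10] R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geom. Funct. Anal.* 23, 2013.

[11] H. Föllmer, P. Protter and A. N. Shiryaev. Quadratic covariation and an extension of Itô's formula. *Bernoulli* 1, 1995.

[12] D. Geman and J. Horowitz. Occupation densities. *Ann. Probab.* 8, 1980.

[13] I. Nourdin and F. G. Viens. Density estimates and concentration inequalities with Malliavin calculus. arXiv:0808.2088.

[14] D. Nualart. *The Malliavin Calculus and Related Topics*, 2nd edition. Springer, 2006.

[15] N. Privault and A. Réveillac. SURE shrinkage of Gaussian paths and signal identification. *ESAIM Probab. Stat.* 15:180–196, 2011. Statement numbers refer to arXiv:0809.1516.

[16] C. Stein. Estimation of the mean of a multivariate normal distribution. *Ann. Statist.* 9, 1981.

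[17] X. Sun, L. Yan and Q. Zhang. The quadratic covariation for a weighted fractional Brownian motion. arXiv:1603.01720.

[18] R. J. Tibshirani and S. Rosset. Excess optimism: how biased is the apparent error of an estimator tuned by SURE? arXiv:1612.09415.
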